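# A Short Proof of the Approximation Scheme for Easy Covering Problems with an Additional Covering Constraint

Claude

*Autonomous unpublished manuscript*

Correa and Levin gave a polynomial time approximation scheme (PTAS) for minimizing a nonnegative linear function over the 0/1 points of an integral covering polytope under one additional covering constraint. Their theorem assumes that the polytope is *easy*: the exchange graph of each of its edges is a star, a path, or a cycle. We give a short proof under the same assumptions. After guessing the expensive variables, we solve one linear program and round its solution by a rule that is the same for all three graphs. The cost is bounded by a single convexity identity, with no use of Lagrangian relaxation or duality.

*Key words*: approximation algorithms; covering integer programs; linear programming rounding

*MSC subject classification*: Primary: 90C27, 90C59; secondary: 90C57

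## 1. Introduction

Let $A$ be a 0/1 matrix with $n$ columns, let $c$ and $w$ be nonnegative rational vectors of *costs* and *weights*, and let $W$ be rational. This paper concerns the problem

$$
\begin{aligned}
\text{(IP)}\qquad \min\quad & cx\\
\text{s.t.}\quad & Ax\ge \mathbb 1,\\
& wx\ge W,\\
& x\in\{0,1\}^n .
\end{aligned}
$$

As in Correa and Levin [2], we assume throughout that the problem without the constraint $wx\ge W$ is solved by its linear relaxation. That is, for every $d\ge 0$, the program $\min\{dx: Ax\ge\mathbb 1,\ x\ge 0\}$ has a 0/1 optimal solution. Problem (IP) remains NP-hard under this assumption, because it contains minimum knapsack. We write

$$\mathcal P=\{x\in[0,1]^n : Ax\ge \mathbb 1\}.$$

A *polynomial time approximation scheme* (PTAS) finds, for each fixed $\varepsilon>0$ and in polynomial time, a feasible solution of cost at most $1+\varepsilon$ times the optimum. The main theorem of [2] states that (IP) has a PTAS when $\mathcal P$ is *easy*, a condition on the edges of $\mathcal P$ that we recall in §2. Bipartite edge cover is one example.

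**Related work.** The proof in [2] builds on the Lagrangian method of Ravi and Goemans [11]. After guessing the expensive variables, it sorts the remaining ones by cost-to-weight ratio and uses an exchange argument to justify a second guess. It then solves a perturbed Lagrangian dual to obtain two adjacent vertices of $\mathcal P$. These are combined in three cases. Stars are treated by a knapsack argument, cycles by averaging over repeated traversals, and paths by a reduction to cycles.

We know of no other proof of this theorem. The closest arguments concern budgeted matching. Berger et al. [1] patch two adjacent Lagrangian optima, using the gasoline lemma to choose where on an alternating cycle the patch begins. Grandoni and Zenklusen [6] (see also Grandoni et al. [5]) treat two budgets. They start from an optimal vertex of the linear relaxation, which lies on a low-dimensional face of the matching polytope, and choose the patch by a topological lemma. They bound its value by applying optimal dual multipliers to the complementary patch [6, Lemma 11].

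**Our results.** We reprove the theorem of Correa and Levin for all easy polytopes (Theorem 3.1). A fractional optimal vertex of the linear relaxation lies on an edge $[u,v]$ of $\mathcal P$. We change $u$ into $v$ one coordinate at a time, stop when the weight is large enough, and set the first and last changed coordinates to 1. The resulting solution exceeds the linear programming value by at most the cost of these two coordinates.

The proof needs no ratio ordering, second guess, multiplier, or perturbation, and one analysis covers stars, paths, and cycles. On a cycle any starting point works, so the gasoline lemma and the averaging argument are not needed either. Apart from elementary facts about polytopes, we use only that an optimal vertex of a linear program can be found in polynomial time.

Several ingredients are borrowed. The guessing step is standard [2, 11], and the exchange graph and its vertex covers come from [2]. The use of a low-dimensional face and of the complementary patch comes from [6]; our Lemma 3.2 is a multiplier-free form of the latter idea. Our contribution is to show that this lemma replaces the whole cost analysis of the rounding in [2].

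## 2. The framework

The vertices of $\mathcal P$ are 0/1 vectors. Indeed, given any objective $d$, take a 0/1 minimizer of $d^+=\max\{d,0\}$ and set to 1 every coordinate with $d_j<0$. The result minimizes both $d^+$ and $d-d^+$ over $\mathcal P$, so it minimizes $d$.

Let $e=[u,v]$ be an edge of $\mathcal P$, and let $D=\{j:u_j\ne v_j\}$. The *exchange graph* $G^{(e)}$ has vertex set $D$ and the following edges. Consider a row of $Ax\ge\mathbb 1$ that is violated by the coordinatewise minimum of $u$ and $v$. Since $u$ and $v$ satisfy this row, it contains an index with $(u_j,v_j)=(1,0)$ and an index with $(u_j,v_j)=(0,1)$. We join the smallest index of the first kind to the smallest index of the second kind.

Say that a 0/1 vector *covers* an edge of $G^{(e)}$ if it equals 1 on at least one end. Both $u$ and $v$ cover every edge. The construction also gives the following property.

> **(C)** A 0/1 vector that agrees with $u$ outside $D$ and covers every edge of $G^{(e)}$ belongs to $\mathcal P$.

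**Definition 2.1** (Correa and Levin [2]). The polytope $\mathcal P$ is *easy* if each of the graphs $G^{(e)}$ is a star, a path, or a cycle.

List the vertices of a star with the center first, and those of a path or a cycle in order of traversal. This gives the only consequence of the definition that we use.

> **(N)** If $\mathcal P$ is easy, the vertices of $G^{(e)}$ can be numbered $1,\dots,m$ so that every edge contains vertex 1 or joins two consecutive vertices.

## 3. A polynomial time approximation scheme for an easy (IP)

Assume that $\mathcal P$ is easy, and fix $\varepsilon>0$.

### 3.1. The algorithm

Perform the following steps for every threshold $\gamma\in\{0,c_1,\dots,c_n\}$ and every set $S\subseteq\{j:c_j>\gamma\}$ with $|S|\le 2/\varepsilon$. Return the cheapest vector recorded, or report infeasibility if there is none.

(1) Let $F$ be the face of $\mathcal P$ on which the variables in $S$ equal 1 and all other variables of cost greater than $\gamma$ equal 0.

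(2) Find an optimal vertex $x$ of

$$\text{(LP)}\qquad \min\{cx : x\in F,\ wx\ge W\}.$$

If (LP) is infeasible, go to the next guess. If $x$ is integral, record it and go to the next guess.

(3) Otherwise $x$ lies strictly inside an edge $e=[u,v]$ of $F$ (Lemma 3.1), which is also an edge of $\mathcal P$. Name its ends so that $wu\le wx\le wv$. Construct $G^{(e)}$, and relabel the coordinates so that $D=\{1,\dots,m\}$ is numbered as in (N).

(4) For $0\le i\le m$, let $p^i$ agree with $v$ on the first $i$ coordinates and with $u$ on the others. Since $p^0=u$ and $p^m=v$, there is a $k\in\{1,\dots,m\}$ with

$$wp^{k-1}\le wx\le wp^{k}.$$

Record the vector $y$ obtained from $p^k$ by setting coordinates $1$ and $k$ to 1.

### 3.2. Analysis of the running time

**Lemma 3.1.** *A nonintegral vertex $x$ of* (LP) *lies strictly inside an edge of $F$. For fixed $\varepsilon$, the algorithm takes polynomial time.*

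*Proof.* Consider the face of $F$ that contains $x$ in its relative interior. It is not a vertex, because $x$ is nonintegral. If its dimension were at least 2, there would be a direction $d\neq0$ parallel to it with $wd=0$. Then $x\pm\delta d$ would be feasible for (LP) for small $\delta>0$, and $x$ would not be a vertex. So this face is an edge $[u,v]$.

The constraints of $F$ that are tight at $x$ define the line through $u$ and $v$. As $u$ and $v$ are distinct 0/1 vectors, this line meets $[0,1]^n$ exactly in $[u,v]$, so we can compute them. Hence each guess takes polynomial time, and there are at most $(n+1)^{1+2/\varepsilon}$ guesses. □

### 3.3. Analysis of correctness

We first show that a vector no heavier than $x$ is also no more expensive, provided that its reflection in the midpoint of $[u,v]$ lies in $F$.

**Lemma 3.2.** *Let $x,u,v$ be as in step* (3)*. If $z\in\mathbb R^n$ satisfies $wz\le wx$ and $u+v-z\in F$, then $cz\le cx$.*

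*Proof.* Write $x=\alpha u+\beta v$ with $\alpha,\beta>0$ and $\alpha+\beta=1$, and let $\theta=\min\{\alpha,\beta\}$. The point

$$x+\theta(x-z)=(\alpha-\theta\beta)\,u+(\beta-\theta\alpha)\,v+\theta\,(u+v-z)$$

is a convex combination of three points of $F$. Its weight is at least $wx$, so it is feasible for (LP). The optimality of $x$ gives $c(x-z)\ge0$. □

**Proposition 3.1.** *The vector $y$ recorded in step* (4) *is feasible for* (IP)*, and $cy\le cx+2\gamma$.*

*Proof.* Let $z$ be obtained from $p^k$ by setting coordinates $1$ and $k$ to 0, and let $y'=u+v-z$. Outside $D$, the vectors $z,y,y'$ agree with $u$. On $D$ they are as follows, where possibly $k=1$:

$$
\begin{array}{c|ccc}
 & j\in\{1,k\} & 1<j<k & k<j\le m\\ \hline
z_j & 0 & v_j & u_j\\
y_j & 1 & v_j & u_j\\
y'_j & 1 & u_j & v_j
\end{array}
$$

Both $y$ and $y'$ cover the edges of $G^{(e)}$ that contain $1$ or $k$. By (N), any other edge lies within one of the blocks $1<j<k$ and $k<j\le m$. On such a block each of $y,y'$ coincides with $u$ or with $v$, so it covers this edge too. By (C), both vectors lie in $\mathcal P$. The variables fixed in step (1) are outside $D$, so $y,y'\in F$ and $c_1,c_k\le\gamma$.

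Since $y\ge p^k$, we have $wy\ge wx\ge W$, and $y$ is feasible. Since $z\le p^{k-1}$, we have $wz\le wx$. Lemma 3.2 now gives

$$cy\le cz+2\gamma\le cx+2\gamma. \qquad\square$$

**Theorem 3.1** (Correa and Levin [2]). *Problem* (IP) *admits a PTAS whenever $\mathcal P$ is easy.*

*Proof.* The algorithm takes polynomial time and records only feasible solutions. Suppose that (IP) has an optimal solution $x^*$, of cost $C^*$. Let $\gamma$ be the largest element of $\{0,c_1,\dots,c_n\}$ not exceeding $\varepsilon C^*/2$, and let $S=\{j: x^*_j=1,\ c_j>\gamma\}$. Each member of $S$ costs more than $\varepsilon C^*/2$, so $|S|\le2/\varepsilon$ and this guess is tried. For this guess $x^*$ is feasible for (LP), and thus $cx\le C^*$. The recorded vector, which is $x$ or $y$, costs at most $C^*+2\gamma\le(1+\varepsilon)C^*$. □

### 3.4. Extending the PTAS

Correa and Levin also give several extensions of their theorem. The same proof covers them.

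First, let $(\mathrm{IP}_b)$ be (IP) with $Ax\ge b$ in place of $Ax\geq\mathbb 1$, where $b$ is a positive integer vector. Let $\mathcal P_b=\{x\in[0,1]^n:Ax\ge b\}$. In this setting the exchange graph of [2, §3.4] is defined as follows. Suppose that row $i$ contains exactly $a_i<b_i$ indices with $u_j=v_j=1$. For $r=1,\dots,b_i-a_i$, its $r$th index with $(u_j,v_j)=(1,0)$ is joined to its $r$th index with $(u_j,v_j)=(0,1)$. Easiness is defined as before.

**Proposition 3.2.** *Problem $(\mathrm{IP}_b)$ admits a PTAS whenever $\mathcal P_b$ is integral and easy.*

*Proof.* The $b_i-a_i$ edges of row $i$ are disjoint. A vector that covers them and agrees with $u$ outside $D$ therefore has at least $b_i$ ones in that row. So (C) holds for $\mathcal P_b$, and §§3.1–3.3 apply unchanged. □

**Remark 3.1** (other orderings). Property (C) does not depend on the choice of the smallest indices in the construction of $G^{(e)}$. The theorem therefore holds for any given ordering of the variables under which the polytope is easy.

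**Remark 3.2** (implicit constraints). Suppose that $A$ is not listed explicitly, and take $\mathcal P$ to be the convex hull of the 0/1 solutions of $Ax\ge\mathbb 1$. Assume that $\mathcal P$ is easy, and that in polynomial time one can optimize any linear function over it and construct $G^{(e)}$ from $u$ and $v$. For rational polytopes, polynomial time optimization and separation are equivalent, and either allows one to write a given point as a convex combination of vertices in polynomial time (Grötschel et al. [7]). The equivalence lets us find $x$, and the decomposition of $x$ yields $u$ and $v$. So the scheme remains polynomial.

**Remark 3.3** (strongly polynomial time). A linear program whose matrix has entries in $\{0,\pm1\}$, apart from a fixed number of rows, can be solved in strongly polynomial time (Tardos [12]; Norton et al. [10]). For explicit $A$, (LP) has this form. An optimal solution can be moved to an optimal vertex by Gaussian elimination, so the scheme is strongly polynomial for fixed $\varepsilon$. In [2] this conclusion is reached through the parametric search of Megiddo [9].

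## 4. Open problems

The exponent in our running time depends on $\varepsilon$ because of the guessing step. Schemes without this dependence are known for constrained spanning trees (Hassin and Levin [8]), budgeted matching (Doron-Arad et al. [3]), and matroid optimization with a linear constraint (Doron-Arad et al. [4]). We do not know whether such a scheme exists for all easy polytopes.

Lemma 3.2 does not use easiness. That assumption serves only to make a patch and its complement feasible at the price of two variables. Our argument gives no such patch for a general integral covering polytope, and we make no claim about the conjectures in [2, §4].
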